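# AN EXACT PENALTY FUNCTION FOR DISCONTINUOUS PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimization over a bounded box in $\mathbb R^n$ when objective and constraints are computed by a finite program consisting of arithmetic operations, powers, restricted analytic functions, and arbitrarily nested sign tests. An explicit penalty function with one additional variable $\varepsilon$ is constructed. It is infinitely differentiable where it is finite and $\varepsilon>0$. For suitable parameters, it can be evaluated by at most $n+1$ runs of the program, has the same global minimizers as the problem, and has no new local minimizers of finite value. If the problem is lower semicontinuous, the penalty function is also continuous at $\varepsilon=0$. No constraint qualification is required. The parameters depend on the program and are given explicitly for affine tests with integer data.

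**Key words.** discontinuous optimization, exact penalty function, factorable function, smoothing, Łojasiewicz inequality, o-minimal structure

**AMS subject classifications.** 90C30, 90C26, 03C64

## 1. Introduction

The functions of an optimization problem are usually given by a computer program, and most programs branch. Cardinalities, ranks, misclassification counts, and logical constraints arise in this way. They jump, and they may take their best values on sets without interior points. To apply continuous optimization, one needs a substitute that has no jumps, has the right minimizers, and costs little more than the program.

Huyer and Neumaier [10] proposed such a substitute for Lipschitz problems. They regularize each nonsmooth operation of a factorable function and make the regularization parameter $\varepsilon$ a variable of the penalty function. For smooth data satisfying the Mangasarian–Fromovitz condition, they show that local minimizers of the penalty function solve the problem locally. The converse is proved for Lipschitz data under a regularity assumption. Dolgopolik [3] reduced the exactness of this penalty function to that of the usual nonsmooth one, without regularizing the objective. Regularizations of step functions are also listed in [10, Table 2], but their theory is left open there. We shall see that they can destroy exactness.

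Other approaches are either expensive or restricted to special problems. Mollification [7] requires $n$-dimensional integrals and ignores null sets. The Moreau and Pasch–Hausdorff envelopes [14] are NP-hard to evaluate for every value of their parameter (section 6). Smoothing of individual steps goes back at least to Zang [18] and has been analyzed for expectations of programs in [11]. Structured combinations of Heaviside functions are treated in [2, 19], and exact continuous relaxations of cardinality terms are given in [1, 16]. We know of no cheap exact continuous relaxation for general branching programs.

For the programs of Definition 2.1 and suitable parameters, we obtain a penalty function that

- is evaluated by at most $n+1$ runs, however many branches there are,
- is exact in both directions, without a constraint qualification,
- is smooth on its domain for $\varepsilon>0$, and continuous throughout for lower semicontinuous problems, and
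- reproduces the homotopy type of any prescribed strict level set.

The idea is to leave the tests unsmoothed and to run the program with a tolerance in its comparisons. A run is charged a small power of the residuals that it rounded to zero, multiplied by the reciprocals of the margins by which it passed its other tests. Runs with a small charge are close to exact runs. At a given point they belong to widely separated scales, and $\mathbb R^n$ has room for only $n$ such scales.

Fractional powers in exact penalties for analytic problems are due to Warga [17]. The use of $n+1$ separated tolerances comes from Gabrielov and Vorobjov [8], who approximate definable sets by homotopy equivalent compact sets. Our main estimate extends Kurdyka's gradient inequality [12], and its proof, to several scales. All results assume exact real arithmetic. They concern the penalty function, and we do not claim that a particular solver will reach one of its local minimizers.

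Section 2 defines the penalty function and states the main theorem. Section 3 provides the gradient inequality, and section 4 proves the theorem. Section 5 studies the smooth problems with fixed $\varepsilon$, and section 6 gives examples. Section 7 contains explicit parameters for affine tests and shows that $n+1$ runs are necessary for a natural class of methods.

**Notation.** Throughout, $X\subset\mathbb R^n$ is a compact box with nonempty interior, and openness of its subsets is relative to $X$. Norms are Euclidean, and $B[x;r]$ is a closed ball. The *reduced gradient* $\nabla_Xh(x)$ is obtained from $\nabla h(x)$ by setting to zero the components in which $x$ is at a bound. Continuity of functions with values in $\mathbb R\cup\{\infty\}$ refers to the order topology.

A set or function is *tame* if it is definable in the real field with restricted analytic functions and all real powers. This structure is o-minimal and polynomially bounded [13]. It is contained in the o-minimal structure $\mathbb R_{\rm an,exp}$. We use the standard theorems on cell decomposition, uniform finiteness, definable choice, triangulation, and triviality [4, 5].

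## 2. The penalty function

**DEFINITION 2.1.** *A* program *is a finite rooted tree whose inner nodes have three children, labelled $-,0,+$. Every node $\nu$ has a domain $U_\nu$, and the root has domain $X$. An inner node carries a tame $C^\infty$ function $g_\nu$ on $U_\nu$, its* test. *Its child labelled $\pm$ has domain $\{x\in U_\nu\mid \pm g_\nu(x)>0\}$, and its child labelled $0$ has domain $U_\nu$. A leaf $p$ is either* rejecting, *or it is* accepting *and carries a tame $C^\infty$ function $f_p$ on $U_p$.*

A *run* at $x$ with *tolerance* $\tau\ge0$ starts at the root. It proceeds to the child $0$ if $|g_\nu(x)|\le\tau$, and otherwise to the child given by the sign of $g_\nu(x)$. We put $f(x)=f_p(x)$ if the run with tolerance $0$ ends at an accepting leaf $p$, and $f(x)=\infty$ otherwise. The problem is

$$\min f(x)\quad\text{s.t. }x\in X. \tag{2.1}$$

Constraints are expressed by rejection, and $x$ is *feasible* if $f(x)<\infty$.

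Any algorithm with a bounded number of arithmetic operations, real powers, restricted analytic functions, and comparisons has this form. One inserts tests that guard the argument of each partially defined operation, and rejects illegal arguments. This includes absolute values, maxima, step functions, sorting, and Gaussian elimination with pivoting. Exponentials and logarithms are allowed only on compact parts of their domains. The tree may be exponentially large, but it is never formed.

For a leaf $p$, let $Z_p$ and $S_p$ consist of the nodes that the path to $p$ leaves by a label $0$ and by a label $\pm$, respectively. On the open set $U_p$ we define

$$\Delta_p=\sum_{\nu\in Z_p}g_\nu^2,\qquad w_p=\sum_{\nu\in S_p}\frac1{|g_\nu|}.$$

The run with tolerance $0$ ends at $p$ precisely when $x\in U_p$ and $\Delta_p(x)=0$. For parameters $\theta>0$ and $\rho>1$, let

$$r_p(x,\varepsilon)=(\rho+w_p(x))\,(\Delta_p(x)+\varepsilon)^\theta$$

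and

$$P_p(x,\varepsilon)=\begin{cases}f_p(x)+\dfrac{r_p(x,\varepsilon)}{1-r_p(x,\varepsilon)}&\text{if $p$ is accepting, } x\in U_p,\ r_p(x,\varepsilon)<1,\\ \infty&\text{otherwise.}\end{cases}$$

The penalty function on $X\times[0,1]$ is

$$f_\sigma(x,\varepsilon)=\begin{cases}e(x):=\min_pP_p(x,0)&\text{if }\varepsilon=0,\\[1mm] -\varepsilon\log\sum_p\exp(-P_p(x,\varepsilon)/\varepsilon)+\sigma\varepsilon&\text{if }\varepsilon>0,\end{cases} \tag{2.2}$$

with the value $\infty$ if the sum vanishes. The denominator, the term $\sigma\varepsilon$, and the regularizations of the power and the minimum follow [10].

**THEOREM 2.2.** *For every program there are $\theta_0>0$ and, for each $\theta\in(0,\theta_0]$, a number $\rho_0(\theta)$ such that the following holds for $\rho\ge\rho_0(\theta)$ and $\sigma>\log(n+1)$.*

(a) *At each $(x,\varepsilon)$, at most $n+1$ of the $P_p$ are finite. They are found by at most $n+1$ runs at $x$.*

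(b) *$f_\sigma$ is upper semicontinuous, and it is $C^\infty$ where it is finite and $\varepsilon>0$. If $f$ is lower semicontinuous, then $f_\sigma$ is continuous on $X\times[0,1]$.*

(c) *$f_\sigma$ has no Kuhn–Tucker point with $\varepsilon>0$. Every local minimizer with finite value has the form $(x^*,0)$, where $x^*$ is a local minimizer of* (2.1) *and $f_\sigma(x^*,0)=f(x^*)$.*

(d) *If a feasible $x^*$ minimizes $f$ on $X\cap B[x^*;\delta]$ and $\rho>1/\delta$, then $(x^*,0)$ is a local minimizer of $f_\sigma$. Moreover, $\inf f_\sigma=\inf f$, and the global minimizers with finite value correspond under $x\mapsto(x,0)$.*

Upper semicontinuity makes exactness meaningful here. Since $e\le f$, the value at any feasible point, even an isolated one, is nearly matched or improved throughout a neighborhood, and hence in the smooth region.

## 3. Gradients at separated scales

For $N\ge1$ and $0<\gamma<1$, we call

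$$\mathcal H(N,\gamma)=\{t\in\mathbb R^k\mid 0<t_j\le t_{j+1}^N\ (j<k),\ \ 0<t_k\le\gamma\}$$

a *horn*. Horns have interior points, and any two horns in $\mathbb R^k$ contain a third. The first lemma is a weak form of the preparation theorem in [6].

**LEMMA 3.1.** *Let $h:\mathbb R^k\to[0,\infty)$ be tame. On some horn, either $h=0$, or $h$ lies between two positive multiples of a monomial $t^q=t_1^{q_1}\cdots t_k^{q_k}$ with real exponents. In particular, every tame set contains a horn or is disjoint from one.*

*Proof.* The last assertion follows by taking an indicator function. Write $t=(t_1,t')$. By [13, Proposition 5.2], there is a finite set of exponents such that, for each $t'$, either $h(t_1,t')=0$ for small $t_1>0$, or $h(t_1,t')/t_1^{q_1}\to c(t')\in(0,\infty)$ as $t_1\downarrow0$ for some $q_1$ in this set. This settles $k=1$.

By induction, the same alternative, with the same exponent, holds for all $t'$ in a horn. Let $m(t')\in(0,1]$ be maximal such that $h=0$, respectively $\frac12\le h/(ct_1^{q_1})\le2$, for $0<t_1<m(t')$. By induction again, $m$, and in the second case $c$, are comparable to monomials on a smaller horn. Since $t_2$ is the least component of $t'$, we get $m(t')>t_2^N$ on a horn if $N$ is large. Then $t_1\le t_2^N$ implies $t_1<m(t')$, and the assertion follows. ∎

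**LEMMA 3.2.** *Let $U\subset\mathbb R^d$ be bounded and open, and let $h:U\to\mathbb R^k$ be tame and $C^1$. There are $\alpha>0$ and a horn $\mathcal H$ such that*

$$\Big\|\sum_j\lambda_j\nabla h_j(x)\Big\|\ge\max_j|\lambda_j|\,h_j(x)^{1-\alpha}\qquad\text{if }h(x)\in\mathcal H,\ \lambda\in\mathbb R^k. \tag{3.1}$$

*Proof.* We may assume that $h(U)$ contains a horn, since otherwise it misses one. Fix $j$. Let $D(x)$ be the distance of $\nabla h_j(x)$ from the span of the other gradients, and put $\kappa(t)=\inf\{D(x)\mid h(x)=t\}$. It suffices to prove $\kappa(t)\ge t_j^{1-\alpha}$ on a horn.

Choose a tame map $z:h(U)\to U$ with $h(z(t))=t$ and $D(z(t))\le\kappa(t)+t_j$ whenever $t_j>0$. It is $C^1$ outside a closed tame set without interior, hence near every point of some horn. There $\nabla h_i^T\partial_jz=\delta_{ij}$, so that

$$D(z(t))\,\|\partial_jz(t)\|\ge1. \tag{3.2}$$

By Lemma 3.1, $t_j\|\partial_jz(t)\|$ is comparable to a monomial $t^q$ on a smaller horn. As functions of $t_j$, the components of $z$ are bounded and have a uniformly bounded number of monotone pieces. Hence the integrals $\int t^q\,dt_j/t_j$ over the sections of the horn in direction $j$ are uniformly bounded.

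If $q_1=\dots=q_{j-1}=0$ and $q_j\le0$, these integrals are unbounded, because the lower end of the section can approach $0$. If the first nonzero exponent is $q_i<0$ with $i<j$, they are unbounded as well: keep a fixed interval of values of $t_j$, fix the other $t_l$ with $l>i$, and let $t_i\to0$. Thus there is a first nonzero exponent $q_i$, it is positive, and $i\le j$.

On a thin enough horn we therefore have

$$t_j\|\partial_jz(t)\|\le t_i^{q_i/2}\le t_j^{2\alpha},\qquad \alpha=\tfrac14\min(q_i,1).$$

Now (3.2) gives $\kappa(t)\ge t_j^{1-2\alpha}-t_j\ge t_j^{1-\alpha}$ for small $t_j$. ∎

We return to the program and put $b_p=1/(1+w_p)$. For $\delta>0$,

$$\{x\in U_p\mid b_p(x)\ge\delta\}\quad\text{is compact.} \tag{3.3}$$

Indeed, by induction along the path, the points that pass all tests in $S_p$ with margin at least $\delta$ form a compact subset of $U_p$, and (3.3) is a closed subset of it. By polynomial boundedness, every continuous tame function on $U_p$ is therefore bounded by a multiple of a power of $1/b_p$.

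For $0<u\le1$, let $M(u)\ge1$ be the least number such that, for all accepting $p$,

$$\|\nabla f_p\|+\|\nabla b_p\|\le M(u)\quad\text{where }b_p\ge u/2.$$

Then $M$ is nonincreasing, and $M(u)\le Cu^{-m}$ for some $C,m>0$. Let $\mathcal G$ be the finite family of all functions $\Delta_p$ and $g_\nu^2$.

**DEFINITION 3.3.** *A pair $(\theta,\rho)$ with $0<\theta\le\frac12$ and $\rho>1$ is* admissible *if the following holds. Whenever $h_1,\dots,h_k\in\mathcal G$, $1\le k\le n+1$, are defined at $x\in X$ and satisfy there*

$$0<h_j^\theta\le h_{j+1}^{1/2}\quad(j<k),\qquad 0<h_k^\theta\le1/\rho, \tag{3.4}$$

*the functions $u_j=h_j^\theta$ satisfy*

$$\Big\|\sum_j\lambda_j\nabla_Xu_j(x)\Big\|\ge4\sum_j|\lambda_j|\,M(u_j(x))\quad\text{for all }\lambda\in\mathbb R^k. \tag{3.5}$$

Since (3.5) implies linear independence, (3.4) cannot occur with $k=n+1$ for an admissible pair.

**PROPOSITION 3.4.** *If $\theta$ is sufficiently small, then $(\theta,\rho)$ is admissible for all sufficiently large $\rho$.*

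*Proof.* Apply Lemma 3.2 to each tuple from $\mathcal G$ of length at most $n+1$, on the part of each relatively open face of $X$ where the tuple is defined. Vertices contribute finitely many values, which a small $\gamma$ excludes. We obtain common constants $\alpha,N,\gamma$ for which (3.1) holds with reduced gradients.

Let $\theta\le1/(2N)$, $\theta<\alpha/(m+1)$, and $\rho^{-1/\theta}\le\gamma$. Then (3.4) places $(h_j(x))$ in $\mathcal H(N,\gamma)$, so the left side of (3.5) is at least $\max_j|\lambda_j|\theta u_j^{1-\alpha/\theta}$. Since $1-\alpha/\theta<-m$, we have $\theta u^{1-\alpha/\theta}\ge4(n+1)M(u)$ for all $u\le1/\rho$ once $\rho$ is large. ∎

## 4. The exactness proof

Let $(\theta,\rho)$ be admissible and $\sigma>\log(n+1)$. By Proposition 3.4, it suffices to prove Theorem 2.2 under these assumptions. We call a leaf *active* at $x$ if $P_p(x,0)<\infty$. An active leaf satisfies

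$$\Delta_p(x)^\theta<\frac1{\rho+w_p(x)}\le\min\big(b_p(x),1/\rho\big). \tag{4.1}$$

As $P_p$ is nondecreasing in $\varepsilon$, only active leaves contribute to (2.2).

For $x\in U_p$, put $a_p=\max_{Z_p}|g_\nu(x)|$ and $\beta_p=\min_{S_p}|g_\nu(x)|$, with the values $0$ and $\infty$ for empty index sets. The run with tolerance $\tau$ ends at $p$ exactly when $a_p\le\tau<\beta_p$. Hence the intervals $[a_p,\beta_p)$ are disjoint. For an active leaf, (4.1) gives

$$a_p\le a_p^{2\theta}\le\Delta_p(x)^\theta<\min(\beta_p,1/\rho). \tag{4.2}$$

**LEMMA 4.1.** *Start with $\tau_0=0$. For $j=0,1,\dots$, run the program at $x$ with tolerance $\tau_j$, let $\beta_j$ be the number $\beta_p$ of the leaf reached, put $\tau_{j+1}=\beta_j^{2\theta}$, and stop if $\tau_{j+1}\ge1/\rho$. This procedure makes at most $n+1$ runs and reaches all active leaves.*

*Proof.* If the runs $0,\dots,n+1$ were all made, we would have $\beta_j^{2\theta}=\tau_{j+1}<\beta_{j+1}$ and $\beta_n^{2\theta}<1/\rho$. The $n+1$ squared test values $\beta_0^2,\dots,\beta_n^2$ would then satisfy (3.4), which is impossible.

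We claim that after run $j$, every active leaf $p$ not yet reached has $a_p\ge\beta_j$. For $j=0$ this follows from disjointness. If it holds for $j$, then (4.2) gives $\tau_{j+1}<\min(\beta_p,1/\rho)$, so another run is made. Either that run reaches $p$, or $a_p>\tau_{j+1}$, and then $a_p\ge\beta_{j+1}$ by disjointness. Thus the procedure cannot stop while an active leaf is missing. ∎

The next lemma shows that an active leaf is reached by an exact run at a nearby point.

**LEMMA 4.2.** *If $p$ is active at $x$, there is a feasible $y$ with*

$$\|y-x\|\le\frac1{\rho+w_p(x)},\qquad P_p(x,0)\ge f(y)+\rho\|y-x\|.$$

*Proof.* Put $u=\Delta_p(x)^\theta$. If $u=0$, take $y=x$. Otherwise let $M=M(u)$ and $Y=X\cap B[x;u/(2M)]$. By (4.1), $b_p(x)>u$. Along a segment in $Y$ starting at $x$, the function $b_p$ decreases at a rate of at most $M$ as long as $b_p\ge u/2$. Together with (3.3), this shows that $Y\subset U_p$ and $b_p>u/2$ on $Y$.

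Let $y$ minimize $\Delta_p(y)^\theta+3M\|y-x\|$ on $Y$. Comparison with $x$ gives $\Delta_p(y)^\theta\le u$ and $\|y-x\|\le u/(3M)$, so the ball constraint is inactive. If $\Delta_p(y)>0$, minimality gives $\|\nabla_X\Delta_p^\theta(y)\|\le3M$, whereas (3.5) with $k=1$ gives at least $4M$. Hence $\Delta_p(y)=0$ and $f(y)=f_p(y)\le f_p(x)+u/3$. Therefore

$$P_p(x,0)\ge f_p(x)+\rho u\ge f(y)+\tfrac23\rho u\ge f(y)+\rho\|y-x\|.$$

The distance bound follows from $\|y-x\|\le u$ and (4.1). ∎

At a feasible point, the leaf of the exact run has $r_p(x,0)=0$. Together with Lemma 4.2, this yields

$$\inf\{f(y)\mid y\in X\cap B[x;1/\rho]\}\le e(x)\le f(x). \tag{4.3}$$

**LEMMA 4.3.** *Let $p_1,\dots,p_k$ be distinct leaves that are active at $x$ and have $\Delta_{p_j}(x)>0$. Every convex combination of the vectors $\nabla_XP_{p_j}(x,0)$ has norm at least $3\rho$.*

*Proof.* Order the leaves by their intervals, and write $j$ for $p_j$. By (4.2), $\Delta_j^\theta<\beta_j\le a_{j+1}\le\Delta_{j+1}^{1/2}$ and $\Delta_k^\theta<1/\rho$, so (3.5) applies to $u_j=\Delta_j^\theta$. With $c_j=\rho+w_j$,

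$$\nabla P_j=\nabla f_j+(1-r_j)^{-2}(c_j\nabla u_j+u_j\nabla w_j).$$

Here $u_j\|\nabla w_j\|=u_j(1+w_j)^2\|\nabla b_j\|\le c_j\|\nabla b_j\|$. Given convex weights $\pi_j$, put $\lambda_j=\pi_jc_j(1-r_j)^{-2}\ge\rho\pi_j$. Then

$$\|\pi_j\nabla P_j-\lambda_j\nabla u_j\|\le\lambda_jM(u_j),$$

and (3.5) yields $\|\sum\pi_j\nabla_XP_j\|\ge3\sum\lambda_jM(u_j)\ge3\rho$. ∎

*Proof of Theorem 2.2.* Part (a) is Lemma 4.1. It implies

$$e(x)\le\min_pP_p(x,\varepsilon)\le f_\sigma(x,\varepsilon)\le\min_pP_p(x,\varepsilon)+\sigma\varepsilon. \tag{4.4}$$

(b) The function $\exp(-P_p/\varepsilon)$ is $C^\infty$ on $U_p\times(0,1]$, because $\exp(-r/((1-r)\varepsilon))$, continued by zero for $r\ge1$, is $C^\infty$. It vanishes unless $b_p(x)>\varepsilon^\theta$. By (3.3), it is therefore $C^\infty$ on $X\times(0,1]$. This proves all assertions at points with $\varepsilon>0$.

If $e(x)=P_p(x,0)$ is finite, then $P_p$ is continuous near $(x,0)$, and (4.4) gives upper semicontinuity there. If $e(x)=\infty$, upper semicontinuity is automatic.

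Now let $f$ be lower semicontinuous. By (4.4), it remains to show that $e$ is lower semicontinuous. Let $x^l\to x$, and fix a leaf $p$. If $x\in U_p$, then $P_p(x^l,0)\to P_p(x,0)\ge e(x)$. If $x\notin U_p$, then (3.3) gives $w_p(x^l)\to\infty$ along any subsequence on which $p$ is active. The points $y^l$ of Lemma 4.2 then tend to $x$, and

$$\liminf_l P_p(x^l,0)\ge f(x)\ge e(x)\qquad(x\notin U_p). \tag{4.5}$$

As there are finitely many leaves, $\liminf e(x^l)\ge e(x)$.

(c) Let $\varepsilon>0$ and $f_\sigma(x,\varepsilon)<\infty$. Put $\pi_p=\exp(-P_p/\varepsilon)/\sum_{p'}\exp(-P_{p'}/\varepsilon)$. Summing over the at most $n+1$ positive weights, we find

$$\frac{\partial f_\sigma}{\partial\varepsilon}=\sum\pi_p\frac{\partial P_p}{\partial\varepsilon}+\sum\pi_p\log\pi_p+\sigma\ge\sigma-\log(n+1)>0. \tag{4.6}$$

So $(x,\varepsilon)$ is neither a Kuhn–Tucker point nor a local minimizer.

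Let $(x^*,0)$ be a local minimizer with $e(x^*)=P_p(x^*,0)<\infty$. Since $P_p(\cdot,0)\ge e$, the point $x^*$ is a local minimizer of $P_p(\cdot,0)$ on $X$. Lemma 4.3 with $k=1$ forces $\Delta_p(x^*)=0$, so $e(x^*)=f_p(x^*)=f(x^*)$. Near $x^*$ we obtain $f(x)\ge e(x)\ge f(x^*)$.

(d) For $\|x-x^*\|\le\delta-1/\rho$, (4.3) and (4.4) give $f_\sigma(x,\varepsilon)\ge f(x^*)\ge f_\sigma(x^*,0)$. The same inequalities show that the infima agree and that a global minimizer of $f$ yields one of $f_\sigma$. The converse follows from (c). ∎

## 5. The smooth problems with fixed ε

Suppose that $f_\sigma(\cdot,\varepsilon)$ is minimized approximately for a sequence $\varepsilon\to0$. For lower semicontinuous problems, the iterates cannot end at an infeasible point or partway up a jump. For limits of gradients in definable smoothings of continuous functions, see [15].

**THEOREM 5.1.** *Let $f$ be lower semicontinuous, $(\theta,\rho)$ admissible, and $\sigma>\log(n+1)$. There is a finite set $T\subset\mathbb R$ with the following property. If $0<\varepsilon_l\to0$, $x^l\to x^*$, the values $f_\sigma(x^l,\varepsilon_l)$ are bounded above, and the reduced gradients $\nabla_Xf_\sigma(x^l,\varepsilon_l)$ with respect to $x$ tend to zero, then $x^*$ is feasible and*

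$$f_\sigma(x^l,\varepsilon_l)\to f(x^*)\in T.$$

*Proof.* By continuity, the values tend to $e(x^*)<\infty$. Suppose that $e(x^*)<f(x^*)$. Pass to a subsequence on which all weights $\pi_p$ converge and all $P_p(x^l,\varepsilon_l)$ have limits in $\mathbb R\cup\{\infty\}$. By (4.4), the least of the latter limits is $e(x^*)$.

If $P_p(x^l,\varepsilon_l)\to e(x^*)$, then $x^*\in U_p$ by (4.5). Thus $P_p(x^*,0)=e(x^*)<f(x^*)$, which implies $\Delta_p(x^*)>0$. In particular, $P_p$ is smooth near $(x^*,0)$.

For any other leaf, $z=P_p-\min_{p'}P_{p'}$ is eventually bounded away from zero. Where $P_p$ is finite, we have $b_p>\varepsilon^\theta$, so $f_p$, $\nabla f_p$, and $\nabla_xr_p$ are bounded by a power of $1/\varepsilon$. Since $(1-r_p)^{-1}=1+P_p-f_p$, we get for some $Q$

$$\pi_p\|\nabla_xP_p\|\le\varepsilon_l^{-Q}(1+z)^2\exp(-z/\varepsilon_l)\to0.$$

Also $\pi_p\to0$. Now pass to the limit in $\nabla_xf_\sigma=\sum\pi_p\nabla_xP_p$, in the coordinates that are not at a bound at $x^*$. The result contradicts Lemma 4.3. Hence $e(x^*)=f(x^*)$.

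It remains to bound the number of limit values. Let $T(\varepsilon,\eta)$ be the set of finite values of $f_\sigma(\cdot,\varepsilon)$ at points with $\|\nabla_Xf_\sigma\|\le\eta$. This family is definable in $\mathbb R_{\rm an,exp}$, so its members have at most $N$ components for some $N$. Choose definably such a point $x(v)$ for each value $v\in T(\varepsilon,\eta)$. Except at finitely many $v$, the curve $x(v)$ is $C^1$ and locally stays in one face, so $1\le\eta\|x'(v)\|$. The lengths of these curves are uniformly bounded, as in Lemma 3.2. Thus $T(\varepsilon,\eta)$ has measure $O(\eta)$, uniformly in $\varepsilon$.

Each limit value lies within $\eta$ of $T(\varepsilon,\eta)$ for a sequence $\varepsilon\to0$, hence for all small $\varepsilon$ by o-minimality. Taking $\eta$ small shows that there cannot be $N+1$ distinct limit values. ∎

The next result needs no semicontinuity. It is an analogue of the theorem of [8] in which the approximating set is a level set of the penalty function.

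**THEOREM 5.2.** *Let $t\in\mathbb R\cup\{\infty\}$ and $\sigma>\log(n+1)$. If $\theta$ is sufficiently small, $\rho$ sufficiently large, and $\varepsilon>0$ sufficiently small, each depending on $t$ and the preceding choices, then both inclusions*

$$\{x\mid f(x)<t\}\ \subset\ \{x\mid e(x)<t\}\ \supset\ \{x\mid f_\sigma(x,\varepsilon)<t\}$$

*are homotopy equivalences.*

*Proof.* We first make an observation. Let $A_s$, $0\le s\le1$, be a topologically trivial family with $A_s\subset A_0$. The trivialization is a homotopy in $A_0$ from the identity to a homeomorphism onto $A_1$. Hence $A_1\subset A_0$ is a homotopy equivalence.

Put $S=\{f<t\}$ and $L(\theta,\rho)=\{e<t\}$. The sets $L(\theta,\rho)$ are open and contain $S$. They shrink when $\theta$ decreases or $\rho$ increases, since active leaves have $\Delta_p<1$. Each of them is tame, and the whole family is definable in $\mathbb R_{\rm an,exp}$. By triviality and cell decomposition, the family is trivial over a region

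$$\Pi=\{(\theta,\rho)\mid0<\theta<\theta_t,\ \rho>\rho_t(\theta)\}$$

with continuous $\rho_t$. Fix $(\theta,\rho)\in\Pi$ and write $L=L(\theta,\rho)$.

We construct a tame open set $V$ with $S\subset V\subset L$ such that $S\subset V$ is a homotopy equivalence. Triangulate $X$ compatibly with $S$ and $L$. In the barycentric subdivision, let $K$ be the full subcomplex spanned by the barycenters of the open simplices contained in $S$, and let $V$ be the union of the open stars of its vertices. Then $S\subset V$, and $V\subset L$ because $L$ is open. Shrinking the remaining barycentric coordinates to zero deforms $V$ onto $K$. This deformation preserves $S$, and $K\subset S$. So $V$ is as required.

For an accepting leaf and $\delta>0$, the set

$$\{x\in U_p\setminus V\mid b_p(x)\ge\delta,\ f_p(x)\le t-\delta\} \tag{5.1}$$

is compact, and $\Delta_p$ has no zero on it. By polynomial boundedness, there are $Q,\delta_0>0$ such that $\Delta_p>\delta^Q$ on (5.1) for all accepting $p$ and all $\delta<\delta_0$.

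Choose $\theta'<\min(\theta,1/Q)$. Choose $\rho'$ larger than $\rho$, than $1/\delta_0$, and than the maximum of $\rho_t$ on $[\theta',\theta]$. Then $L'=L(\theta',\rho')$ lies in $V$. Indeed, if $x\notin V$ and $P_p(x,0)<t$ for these parameters, then $\delta=\Delta_p(x)^{\theta'}$ lies in $(0,1/\rho')$, and $x$ belongs to (5.1). But $\Delta_p(x)=\delta^{1/\theta'}<\delta^Q$, a contradiction.

Increasing $\rho$ to $\rho'$ and then decreasing $\theta$ to $\theta'$ gives a path in $\Pi$. By the observation, $L'\subset L$ is a homotopy equivalence. In the chain

$$S\subset L'\subset V\subset L,$$

both composites of two consecutive inclusions are thus homotopy equivalences. The middle inclusion therefore has a left and a right homotopy inverse, and all three are homotopy equivalences.

Finally, take $(\theta,\rho)$ to be admissible as well. By (4.4) and (4.6), the open sets $\{f_\sigma(\cdot,\varepsilon)<t\}$ increase to $L$ as $\varepsilon\downarrow0$. For small $\varepsilon$, the inclusions among them are homotopy equivalences, again by triviality. Every compact subset of $L$ lies in one of them. Their inclusions in $L$ are therefore weak homotopy equivalences, and hence homotopy equivalences by Whitehead's theorem. ∎

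Finitely many levels can be treated with common parameters. Since all maps are inclusions, the way in which components merge between these levels is preserved too.

## 6. Examples

On $[-1,1]$, consider

$$f(x)=x^2+\operatorname{pos}(x)\big(\operatorname{pos}(x^2)-1\big),$$

where $\operatorname{pos}$ is $1$ for positive arguments and $0$ otherwise. Then $f(x)=x^2$. Replace each $\operatorname{pos}(y)$ by $y_+^3/(y_+^3+\varepsilon^3)$, as in [10, Table 2], with any fixed scalings of $\varepsilon$. At $x=\varepsilon^{3/4}$ the regularized function tends to $-1$. So $(0,0)$ is not a local minimizer of the penalty function of [10] for any penalty parameter.

In (2.2), the only leaf with nonempty domain and $f_p\ne x^2$ is the one that treats $x$ as positive and $x^2$ as zero. It has $r_p\ge x^{4\theta-1}\ge1$ for $\theta\le\frac14$, so it is never active, and $e(x)=x^2$.

Next, given a graph on $\{1,\dots,n\}$, let $f(x)=0$ if $x\in[0,1]^n$ has $x_i=0$ or $x_j=0$ for every edge $ij$, and let $f(x)=\infty$ otherwise. The distance of $(\delta,\dots,\delta)$ from the feasible set is $\delta\sqrt k$, where $k$ is the size of a smallest vertex cover. Evaluating the Moreau or Pasch–Hausdorff envelope is therefore NP-hard for every value of its parameter, even arbitrarily close to a feasible point. The function (2.2) needs at most $n+1$ runs.

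Finally, the limit in Theorem 5.1 need not be a local minimizer. Let $f(x)=x$ on $[-1,1]$ be computed after a redundant test of the sign of $x$, and let $\theta<\frac12$. For $|x|\le\varepsilon^\theta$, only the leaf $0$ contributes. Its penalty is of order $\varepsilon^\theta$ at $x=0$ and of the larger order $\varepsilon^{2\theta^2}$ at the endpoints. So $f_\sigma(\cdot,\varepsilon)$ has shallow local minimizers that tend to $0$. They are not local minimizers of the joint problem, and neither is $(0,0)$, since $e(x)=x$. It is thus essential in Theorem 2.2(c) that $\varepsilon$ is a variable.

## 7. Affine tests

Cardinality terms, misclassification counts of linear classifiers, and logical combinations of linear constraints need only affine tests. For integer data, the exponent is then universal and $\rho$ has polynomially many digits.

**PROPOSITION 7.1.** *Let $X$ have integer bounds. Suppose that each path has at most $s\ge1$ tests, all affine with integer coefficients of modulus at most $H\ge1$, and that $\|\nabla f_p\|\le G$ for all accepting leaves. Put $B=n(n+1)sH^2$ and $K=B^{(n+1)/2}$. Then $(\frac14,\rho)$ is admissible for*

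$$\rho\ge8(G+\sqrt nH)(4K)^{n+1}.$$

*Hence the conclusions of Theorems 2.2 and 5.1 hold for these parameters.*

*Proof.* Since $\|\nabla b_p\|\le\sqrt nH$, we have $M\le G+\sqrt nH$. Assume (3.4). On the face containing $x$, write $h_i=\|A_ix-d_i\|^2$ with integer data, and let $(A,d)$ be the stack of the first $j$ systems. The squared Frobenius norm of $A$ is at most $B$.

The squared distance of $d$ from the range of $A$ is a quotient of integer Gram determinants, so it is zero or at least $B^{-n}$. It is zero because $h_1+\dots+h_j\le B\rho^{-4}<B^{-n}$. The positive eigenvalues of $A^TA$ have an integer product, so each is at least $B^{1-n}$. Thus there is $y_j$ with $Ay_j=Ax-d$ and $\|y_j\|\le B^{n/2}u_j^2$. It satisfies

$$2\nabla_Xu_i^Ty_j=u_i\quad(i\le j),\qquad 2|\nabla_Xu_i^Ty_j|\le Ku_j^2/u_i\quad(i>j).$$

Put $v=\sum\lambda_i\nabla_Xu_i$, $\mu_i=|\lambda_i|/u_i$, and $R_j=2\|v\|+\sum_{i>j}\mu_i$. Taking the scalar product of $v$ with $2y_j$ gives

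$$\Big|\sum_{i\le j}\lambda_iu_i\Big|\le Ku_j^2R_j.$$

Subtract consecutive sums and use $u_{j-1}\le u_j^2\le u_j/\rho$ and $K/\rho^2\le\frac12$. This gives $\mu_j\le KR_j+\frac12(R_j+\mu_j)$, and so $R_{j-1}\le4KR_j$. Therefore

$$\rho\sum|\lambda_i|\le R_0\le2(4K)^{n+1}\|v\|,$$

which implies (3.5). ∎

The number $n+1$ is already forced by the simplest affine tests. Let $X=[0,1]^n$. For a nondecreasing map $v$ from the subsets of $\{1,\dots,n\}$ to $\{0,1\}$, the function $f^v(x)=v(\{i\mid x_i>0\})$ is lower semicontinuous. It is computed by testing all $x_i$, and each run reveals one entry of the table $v$.

**THEOREM 7.2.** *Let $0<\delta<1$. Suppose that to each such $v$ a continuous function $e^v$ is assigned with*

$$\inf\{f^v(y)\mid y\in X\cap B[x;\delta]\}\le e^v(x)\le f^v(x)\quad\text{for all }x\in X.$$

*Call a set $J$* essential *at $x$ if $e^v(x)\ne e^{v'}(x)$ for two tables that differ only at $J$. Then at some point at least $n+1$ sets are essential.*

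*Proof.* Let $O_J$ consist of the points at which $J$ is essential, $x_i>0$ for $i\in J$, and $x_i<1$ for $i\notin J$. It is open and does not meet two opposite facets of $X$.

Given $x$, put $J_-=\{i\mid x_i>\delta\}$ and $J_+=\{i\mid x_i>0\}$. The table that vanishes exactly on the subsets of $J_+$ has $e^v(x)=0$. Raise its entries at the sets $J$ with $J_-\subset J\subset J_+$ to $1$, one at a time and in order of decreasing cardinality. All intermediate tables are nondecreasing. The last one has $f^v=1$ on $X\cap B[x;\delta]$, so $e^v(x)=1$. Hence one of these sets $J$ is essential at $x$, and $x\in O_J$.

The sets $O_J$ thus cover $X$. By Lebesgue's covering theorem [9], a finite open cover of the $n$-cube in which no member meets two opposite facets has $n+1$ members with a common point. ∎

Consequently, any method that produces continuous functions satisfying (4.3), and that selects its runs without using the objective values returned, needs $n+1$ runs at some point. The procedure of Lemma 4.1 is such a method and attains this bound.
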